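\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{A Direct Proof of Linear Convergence for the\\
Randomized Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leventhal proved that, under metric subregularity, the randomized
proximal point method approaches the common zeros of finitely many
maximal monotone operators at an explicit linear rate. We derive this
theorem from the definitions by expanding one square and applying one
triangle inequality. The argument is a pared-down, local form of one by
Bauschke, Noll and Phan. It improves Leventhal's rate and works for every
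positive proximal parameter. A planar example shows that the resulting
one-step factor is best possible.
\end{abstract}

\section{Introduction}

Consider set-valued operators $T_1,\ldots,T_m$ on a real Hilbert space
$\HH$, and the problem
\begin{equation}\label{problem}
\mbox{find } x\in\HH \mbox{ with } 0\in T_i(x) \mbox{ for } i=1,\ldots,m.
\end{equation}
Each $T_i$ is assumed \emph{maximal monotone}: we have
$\langle y-y',v-v'\rangle\geq0$ whenever $v\in T_i(y)$ and
$v'\in T_i(y')$, and no operator with a larger graph has this property.
Given $\lambda>0$, the \emph{randomized proximal point method} applies one
of the resolvents $J_{\lambda T_i}=(I+\lambda T_i)^{-1}$ at each step:
\begin{equation}\label{random}
x_{k+1}=J_{\lambda T_{i_k}}(x_k),
\end{equation}
where $i_k$ is uniform on $\{1,\ldots,m\}$ and independent of the past.
For $m=1$ this is the classical method of \cite{Martinet} and \cite{Rock76}.

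The main theorem of Leventhal \cite{Lev} gives an explicit local linear
rate for Algorithm \ref{random}. The simplest earlier treatment known to
us is that of Bauschke, Noll and Phan \cite{BNP}, which goes through the
theory of averaged operators, makes stronger regularity assumptions and
leaves the rate unspecified. Our aim is to prove Leventhal's full
statement with no preparatory lemmas. The two estimates we use already
occur in \cite{BNP}, so the saving over that paper is in the machinery
required, and we do not claim a new mechanism.

Section \ref{background} fixes the definitions. Section \ref{convergence}
gives the proof, compares it with the earlier ones, shows that its
constant is sharp, and ends with the averaged version of the method.

\section{Background and Notation}\label{background}

The convergence proof relies on a single outside fact, the one that makes
Algorithm \ref{random} well defined. By Minty's theorem \cite{Minty}, if
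$T_i$ is maximal monotone and $\lambda>0$, then every $x\in\HH$ has a
unique decomposition
\begin{equation}\label{split}
x=y_i+\lambda v_i,\qquad v_i\in T_i(y_i).
\end{equation}
By definition, $y_i=J_{\lambda T_i}(x)$.

Write $d(x,S)=\inf_{s\in S}\|x-s\|$, with $d(x,\emptyset)=\infty$. A
set-valued mapping $F$ with $0\in F(\bar x)$ is \emph{metrically
subregular} at $\bar x$ for $0$ if, for some $\gamma>0$,
\begin{equation}\label{subreg}
d(x,F^{-1}(0))\leq\gamma\,d(0,F(x))
\end{equation}
on a neighborhood of $\bar x$. The infimum of such $\gamma$ is the
\emph{modulus}. Thus Inequality \ref{subreg} holds near $\bar x$ with any
constant larger than the modulus. See \cite{DR} for background.

Put $Z_i=T_i^{-1}(0)$, and let $Z=\bigcap_iZ_i$ be the solution set of
Problem \ref{problem}. As in \cite{Lev}, the way the sets $Z_i$ meet is
measured by the mapping
\[
\Phi(x)=(Z_1-x)\times\cdots\times(Z_m-x)
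\]
into the product Hilbert space $\HH^m$. Since $\Phi^{-1}(0)=Z$,
Inequality \ref{subreg} for $\Phi$ with constant $\bk$ reads
\begin{equation}\label{sets}
d(x,Z)^2\leq\bk^2\sum_{i=1}^m d(x,Z_i)^2.
\end{equation}

\section{Metric Subregularity and the Linear Rate}\label{convergence}

We take Leventhal's hypotheses unchanged, except that the requirement
$\lambda^2>3\bg^2$ is dropped. The idea is that the one number $\|v_i\|$
in Equation \ref{split} bounds both the progress of the step, from below,
and the distance from $x$ to $Z_i$, from above.

\begin{thm}\label{main}
Let $\bar x\in Z$ and $\lambda>0$, and assume that
\begin{enumerate}
\item each $T_i$ is maximal monotone and metrically subregular at $\bar x$
for $0$, with modulus $\gamma_i$;
\item $\Phi$ is metrically subregular at $\bar x$ for $0$, with modulus
$\kappa$;
\item $\bg>\max_i\gamma_i$ and $\bk>\kappa$.
\end{enumerate}
Set $\rho=\lambda^2/(\lambda+\bg)^2$. If $x_0$ is close enough to
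$\bar x$, then every step of Algorithm \ref{random} satisfies
$d(x_{k+1},Z)\leq d(x_k,Z)$ and
\[
\E\big[d(x_{k+1},Z)^2\mid x_k\big]
\leq\Big(1-\frac{\rho}{m\bk^2}\Big)\,d(x_k,Z)^2 .
\]
\end{thm}

\begin{proof}
Let $B$ be a ball centered at $\bar x$ on which Inequality \ref{sets}
holds and each $T_i$ satisfies Inequality \ref{subreg} with constant
$\bg$. Take $x\in B$ and write $x=y_i+\lambda v_i$ as in Equation
\ref{split}. For $z\in Z$, monotonicity gives
$\langle y_i-z,v_i\rangle\geq0$, so
\begin{equation}\label{square}
\|x-z\|^2=\|(y_i-z)+\lambda v_i\|^2\geq\|y_i-z\|^2+\lambda^2\|v_i\|^2 .
\end{equation}
Hence $d(y_i,Z)\leq d(x,Z)$, which is the first claim. The choice
$z=\bar x$ gives $y_i\in B$. Thus iterates started in $B$ stay there, and
subregularity of $T_i$ applies at $y_i$:
\begin{equation}\label{triangle}
d(x,Z_i)\leq\|x-y_i\|+d(y_i,Z_i)\leq(\lambda+\bg)\|v_i\| .
\end{equation}
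Take the infimum over $z\in Z$ in Inequality \ref{square}, sum over $i$,
and use Inequalities \ref{triangle} and \ref{sets}:
\begin{equation}\label{chain}
\begin{split}
\sum_i\big(d(x,Z)^2-d(y_i,Z)^2\big)&\geq\lambda^2\sum_i\|v_i\|^2\\
&\geq\rho\sum_i d(x,Z_i)^2\geq\frac{\rho}{\bk^2}\,d(x,Z)^2 .
\end{split}
\end{equation}
Dividing by $m$ and putting $x=x_k$ gives the second claim.
\end{proof}

Leventhal's theorem is the same statement, for $\lambda^2>3\bg^2$, with
$\rho$ replaced by the last expression in
\[
\rho=\Big(1-\frac{\bg}{\lambda+\bg}\Big)^2
>1-\frac{2\bg}{\lambda+\bg}
>1-2\Big(\frac{\bg^2}{\lambda^2+\bg^2}\Big)^{1/2}.
\]
Theorem \ref{main} therefore contains it, with a strictly better rate that
is less than $1$ for every $\lambda>0$. Since $d(x_k,Z)$ is nonincreasing
and tends to zero in mean square, it also tends to zero almost surely.

The proof in \cite{Lev} also starts from Inequality \ref{square} and ends
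by averaging with Inequality \ref{sets}. In between, it establishes a
convergence theorem for one operator, projects both $x$ and $y_i$ onto
$Z_i$, and controls a cross term by combining that theorem with the normal
cone and Cauchy--Schwarz inequalities. Inequality \ref{triangle} replaces
this whole passage. We use no projections, and neither the closedness nor
the convexity of the zero sets.

Inequality \ref{triangle} is recorded in \cite[Remark 2.7]{BNP}, and Shen
and Pan \cite[Thm.~3.1]{SP} use it to obtain the factor $\rho$ for the
relaxed proximal method with one operator. The randomized result
\cite[Cor.~6.5]{BNP} covers general averaged operators and sampling
probabilities. It is reached through Fact 3.3, Corollary 3.4 and Lemma 3.8
of that paper, and assumes that the operators and the family of their
fixed point sets are linearly regular on every bounded set. Subregularity
at one point does not imply this. For example,
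$T(t)=\min\{t,0\}+\max\{t-1,0\}^3$ is subregular at $0$, but for $s>0$ its
resolvent moves $1+s+\lambda s^3$ by only $\lambda s^3$, although that
point is more than $s$ away from $T^{-1}(0)=[0,1]$. The proof above is
what remains of the argument of \cite{BNP} when it is localized, the
averagedness and operator regularity layers are removed, and the constants
are computed. Later frameworks for random fixed point iterations, including
\cite{HLS}, \cite{CM} and \cite{YJLY}, take as a hypothesis an error bound
for $d(x,Z)$ in terms of step lengths, of the kind derived in Inequality
\ref{chain}.

When $m=1$, Inequality \ref{square} and the bound
$d(y_1,Z)\leq\bg\|v_1\|$ give
$d(x,Z)^2\geq(1+\lambda^2/\bg^2)\,d(y_1,Z)^2$. This is Leventhal's
one-operator theorem, with its original proof. It suggests that a more
elaborate argument might raise $\rho$ to $\lambda^2/(\lambda^2+\bg^2)$ for
all $m$. The next result, which we have not seen elsewhere, rules this out.
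Planar skew operators are familiar worst cases for proximal methods (see,
for example, \cite{GY}); here we confine one to a thin wedge.

\begin{prop}\label{sharp}
Fix $m\geq2$, $\lambda>0$, $\bg>0$ and $c>\rho$. Then Theorem \ref{main}
becomes false, already for $\HH=\R^2$, if $\rho$ is replaced by $c$.
\end{prop}

\begin{proof}
Take $\bar x=0$. For $\e>0$, let $C=\{(a,b):0\leq b\leq\e a\}$ and
$L=\{(a,0):a\geq0\}$, and define
\[
T(a,b)=\frac{\e}{\bg}(-b,a)+N_C(a,b).
\]
Here $N_C(w)=\{u:\langle u,w'-w\rangle\leq0\mbox{ for all }w'\in C\}$ for
$w\in C$, and $N_C(w)=\emptyset$ otherwise. The sum of a continuous
monotone map on $\R^n$ and the normal cone mapping of a nonempty closed
convex set is maximal monotone \cite{Rock70}, so $T$ is maximal monotone.

On $L$, the normal cone contains $(0,-1)$, so $L\subset T^{-1}(0)$. At a
point $w=(a,b)\in C$ with $b>0$, each element of $T(w)$ has the form
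$(\e/\bg)(-b,a)+t(-\e,1)$ with $t\geq0$. Its first coordinate is at most
$-\e b/\bg$ and its second is at least $b/\bg$. Since $b=d(w,L)$,
\[
d(0,T(w))\geq\frac{\sqrt{1+\e^2}}{\bg}\,d(w,L).
\]
Hence $T^{-1}(0)=L$, and $T$ is subregular at $0$ with modulus less than
$\bg$.

Put $r=\lambda/\bg$, $y=(1,\e)$ and $v=(\e/\bg)(-\e,1)\in T(y)$, and let
\[
x=y+\lambda v=\big(1-r\e^2,\,(1+r)\e\big).
\]
Choose $\e$ so small that $(1+\e^2)\rho<c$ and the angle $\psi>0$ between
$x$ and $L$ is at most $\pi/4$. We have $v\perp y$,
$\|x\|\sin\psi=(1+r)\e$ and $\rho=r^2/(1+r)^2$, so
\begin{equation}\label{gain}
\|x\|^2-\|y\|^2=r^2\e^2(1+\e^2)=(1+\e^2)\,\rho\,\|x\|^2\sin^2\psi .
\end{equation}

Let $Q$ be the reflection in the line $\R x$, and take $T_1=T$, $T_2=QTQ$
and $T_i=0$ for $i>2$. These operators are maximal monotone with moduli
less than $\bg$, and $Z=L\cap QL=\{0\}$. If a unit vector $w$ makes angle
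$\theta$ with $x$, then its distances to the lines containing $L$ and $QL$
give
\[
\sum_i d(w,Z_i)^2\geq\sin^2(\theta+\psi)+\sin^2(\theta-\psi)
=1-\cos2\theta\cos2\psi\geq2\sin^2\psi,
\]
with equality throughout at $\theta=0$. The sets $Z_i$ are cones, so
$\Phi$ is subregular at $0$ with $\kappa^{-2}=2\sin^2\psi$.

The $m$ resolvents send $x$ to $y,Qy,x,\ldots,x$. Starting from $x_0=x$,
Equation \ref{gain} therefore gives
\[
\E\big[d(x_1,Z)^2\big]
=\Big(1-\frac{(1+\e^2)\rho}{m\kappa^2}\Big)d(x_0,Z)^2
>\Big(1-\frac{c}{m\bk^2}\Big)d(x_0,Z)^2
\]
once $\bk>\kappa$ is close enough to $\kappa$. The graphs of the $T_i$ are
cones, so the same holds for $x_0=sx$ with $s>0$ arbitrarily small.
\end{proof}

Proposition \ref{sharp} concerns the one-step estimate. It does not
exclude a replacement for $\rho$ that depends on $\kappa$, or a better
bound over many steps.

Finally, replacing the random choice by an average gives the
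\emph{barycentric proximal method} of \cite{LL},
\begin{equation}\label{bary}
x_{k+1}=\frac1m\sum_{i=1}^mJ_{\lambda T_i}(x_k).
\end{equation}
Leventhal transferred the randomized rate to this method by convexity, and
the same idea carries over the improved rate.

\begin{thm}
Under the assumptions of Theorem \ref{main}, if $x_0$ is close enough to
$\bar x$, then every step of Algorithm \ref{bary} satisfies
\[
d(x_{k+1},Z)^2\leq\Big(1-\frac{\rho}{m\bk^2}\Big)\,d(x_k,Z)^2 .
\]
\end{thm}

\begin{proof}
Keep the notation of the proof of Theorem \ref{main}, with $x=x_k\in B$.
For $z\in Z$, convexity of the squared norm and Inequality \ref{square}
give
\[
\|x_{k+1}-z\|^2\leq\frac1m\sum_i\|y_i-z\|^2
\leq\|x-z\|^2-\frac{\lambda^2}{m}\sum_i\|v_i\|^2 .
\]
The choice $z=\bar x$ shows that $x_{k+1}\in B$. Now take the infimum over
$z\in Z$ and apply the last two steps of Inequality \ref{chain}.
\end{proof}

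\end{document}
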